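# Limits of the vanilla Rao–Blackwellization of Metropolis–Hastings algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douc and Robert [*Ann. Statist.* **39** (2011) 261–277] replace the holding times of a Metropolis–Hastings chain with less variable unbiased weights, computed from the acceptance probabilities at each accepted value. We bound the gain of every such weight that uses at most $k$ extra proposals and increases the asymptotic variance for no sampler. Nonnegative weights lower the integrated autocorrelation time by at most $2k$, and a reordering of the Douc–Robert weights shows that the constant 2 is sharp. Signed weights lower it by at most $8k$. For those that ignore the accepted proposal, the sharp constant tends to 4 as the acceptance probability becomes small compared with $1/k$. Without extra proposals, no fixed unbiased linear rule based on a finite window of Hastings ratios and uniforms can gain on one finite sampler without losing on another. Finally, the Douc–Robert weights lose their guarantee when computed from the proposals that drive the chain: the worst-case inflation of the asymptotic variance is then exactly $4/3$.

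## 1. Introduction

A Metropolis–Hastings sampler with target $\pi$ and proposal $q$ moves from $x$ to a candidate $y\sim q(\cdot|x)$ when an independent uniform variable falls below
$$
\alpha(x,y)=\min\{1,R(x,y)\},\qquad R(x,y)=\frac{\pi(y)q(x|y)}{\pi(x)q(y|x)} .
$$
An accepted value $z$ therefore enters the ergodic average with a geometric multiplicity of mean $1/p(z)$, where $p(z)=\int\alpha(z,y)q(y|z)\,dy$. Casella and Robert (1996) integrated out the uniforms, at a cost quadratic in the length of the run. Douc and Robert (2011) replace each multiplicity with another unbiased estimate of $1/p(z)$, at the price of about $k$ extra proposals. Their scheme is attractive because it needs nothing but acceptance probabilities and comes with a variance guarantee for every sampler. We study how far a scheme with these two features can go.

Two limitations are known. Using a decomposition of Doucet et al. (2015), Deligiannidis and Lee (2018) observe that the multiplicities account only for the part $\pi\{(h-\pi(h))^2(1-p)/p\}$ of the asymptotic variance for a function $h$. This ceiling does not depend on $k$, and it is large when acceptances are rare. Delmas and Jourdain (2009) show by an example that waste recycling, which needs no extra proposal, can increase the asymptotic variance. Geyer (1995) gave an earlier warning about conditioning, and Robert and Roberts (2021) survey the subject.

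We replace the factor $(1-p)/p$ in the ceiling by $2k$ for nonnegative weights and by $8k$ for signed ones, and we extend the Delmas–Jourdain counterexample to all fixed, unbiased, linear finite-window rules. We also show that the guarantee of Douc and Robert depends on which proposals are used. If they are the proposals that move the chain, a covariance term appears, and it reverses the conclusion in two of their examples. Throughout, $h$ is assumed to admit a square-integrable solution of the Poisson equation. Our bounds do not cover estimators that pool information over the whole run, such as those of Casella and Robert (1996) or Iliopoulos and Malefaki (2013).

Section 2 characterizes the weights that keep the guarantee and constructs a family of them. Section 3 proves the bounds, and Section 4 gives examples.

## 2. Solutions with a variance guarantee

At an accepted value $z$, draw independent pairs $(y_j,u_j)_{j\ge1}$ from $q(\cdot|z)\otimes\mathcal U(0,1)$ and put $\alpha_j=\alpha(z,y_j)$. The holding time is $n=\min\{j:u_j<\alpha_j\}$, and the next accepted value is $z'=y_n$. The pairs with $j>n$ are *extra proposals*, which do not move the chain.

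A *weight* is a real measurable function $\xi$ of $(\alpha_j,u_j)_{j\geq1}$ with the following property: whenever the $\alpha_j$ have a common law $\mu$ on $[0,1]$ with mean $p>0$, $\xi$ has mean $1/p$ and finite variance. Its *gain* is
$$
G_\xi(\mu)=\mathbb V_\mu[n]-\mathbb V_\mu[\xi],\qquad\text{where } \mathbb V_\mu[n]=(1-p)/p^2 .
$$
The weight has *budget* $k$ if it depends only on the first $n+k$ pairs. It is *blind* if it depends only on the rejected pairs and the extra ones, and not on the value of $(\alpha_n,u_n)$. From $M$ accepted values we form the estimator
$$
\delta_M^\xi=\frac{\sum_{i=1}^M\xi_ih(z_i)}{\sum_{i=1}^M\xi_i}.
$$

Let $P$ be the Metropolis–Hastings kernel and $\tilde Q$ the kernel of the accepted values, so that $I-P=p\,(I-\tilde Q)$. By Lemma 1 of Douc and Robert (2011), $\tilde Q$ preserves the density $\pi p/\pi(p)$, and $n$ and $z'$ are independent given $z$. Write $\bar h=h-\pi(h)$. Our standing assumption is:

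**(A)** $p>0$, the chain $(z_i)$ is stationary and ergodic, and $\bar h=(I-P)F$ for some $F\in L^2(\pi)$.

When $P$ has a spectral gap, such an $F$ exists for every $h\in L^2(\pi)$.

**Lemma 1.** *Under (A), let*
$$
\sigma_\xi^2(h)=\int\pi(dz)\,p(z)\,\mathbb V[\xi\bar h(z)+F(z')\mid z].\tag{1}
$$
*If this is finite, then $\sqrt{M/\pi(p)}\,\{\delta_M^\xi-\pi(h)\}$ converges in law to $\mathcal N(0,\sigma_\xi^2(h))$.*

*Proof.* The variables $\xi_i\bar h(z_i)+F(z_{i+1})-F(z_i)$ have conditional mean $\bar h/p-(I-\tilde Q)F=0$. They are stationary ergodic martingale differences of variance $\sigma^2_\xi(h)/\pi(p)$, so their sum satisfies the central limit theorem [Billingsley (1961)]. The terms in $F$ telescope, and $M^{-1}\sum_i\xi_i\to1/\pi(p)$. ∎

For $\xi=n$, (1) is the usual asymptotic variance per iteration, written $\sigma^2(h)$. The integrated autocorrelation time is $\sigma^2(h)/\mathbb V_\pi[h]$. If $\mu_z$ is the law of $\alpha_1$ at $z$, then
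$$
\sigma_\xi^2(h)-\sigma^2(h)=\int\pi(dz)\,p(z)\big\{-\bar h(z)^2G_\xi(\mu_z)+2\bar h(z)\operatorname{Cov}[\xi,F(z')\mid z]\big\}.\tag{2}
$$
We call $\xi$ *safe* if $\sigma^2_\xi(h)\le\sigma^2(h)$ for every sampler and every $h$ satisfying (A).

**Lemma 2.** *A weight is safe if and only if, for every $\mu$ with mean $p>0$,*
$$
G_\xi(\mu)\ge0\qquad\text{and}\qquad\mathbb E_\mu[\xi\mid\alpha_n]=1/p\quad\text{a.s.}
$$
*In that case the covariance in (2) vanishes.*

*Proof.* Given $z$ and $z'$, the law of $(\alpha_j,u_j)_j$ depends on $z'$ only through $\alpha_n=\alpha(z,z')$. The second condition therefore cancels the covariance, and the first then gives safety.

Conversely, fix $\mu$ and take the state space $\{o\}\cup[0,1]$ with dominating measure $\delta_o+\mu$. Let $\pi(o)\propto1$ and $\pi(a)\propto a$. The state $o$ proposes $a\sim\mu$, and every $a$ proposes $o$. Then $\alpha(o,a)=a$ and $\alpha(a,o)=1$.

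For a bounded function $e$ with $\mathbb E_\mu e(\alpha_n)=0$ and for $t\in\mathbb R$, set $F(o)=0$, $F(a)=te(a)-1$ and $h=(I-P)F$. Then $h(o)=p$. At a state $a$, both $n$ and $z'$ are deterministic, so these states contribute a nonnegative amount to (2). Safety thus requires
$$
-p^2G_\xi(\mu)+2pt\operatorname{Cov}_\mu[\xi,e(\alpha_n)]\le0
$$
for all $t$ and $e$, which gives both conditions. ∎

A blind weight satisfies the second condition automatically.

For $1\le k\le\infty$, the weight of Douc and Robert is
$$
\hat\xi^k=1+\sum_{j\ge1}\ \prod_{\ell\le k\wedge j}(1-\alpha_\ell)\prod_{k<\ell\le j}\mathbb I\{u_\ell\ge\alpha_\ell\}.
$$
With $r=\mathbb E_\mu[\alpha_1^2]$ and $\gamma_k=\sum_{0\le j<k}(1-2p+r)^j$, their Proposition 1 states that
$$
G_{\hat\xi^k}(\mu)=\gamma_k\,(2-p)(p-r)/p^2 .\tag{3}
$$
We call $\hat\xi^k$ the *recycled* weight, because here it is computed from the pairs that also determine $z'$. Theorem 3 shows that it is not safe. We now construct safe weights, one of which has the same law.

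Let $\mathbf a=(a_1,\dots,a_m)=(\alpha_1,\dots,\alpha_{n-1})$ be the word of rejected acceptance probabilities, and let $\mathbf a a$ denote this word followed by the letter $a$. Fix $\theta\in[0,1/2)$. For a function $f$ on words, define
$$
\eta(\varnothing)=0,\qquad\eta(\mathbf aa)=\frac{\eta(\mathbf a)+f(\mathbf aa)-f(\mathbf a)}{1-\theta a},\tag{4}
$$
$$
(T_af)(\mathbf a)=f(\mathbf a)+(1-a)\eta(\mathbf aa)-\eta(\mathbf a).
$$
Starting from $f_0(\mathbf a)=m+1=n$, put
$$
\xi^{k,\theta}=(T_{\alpha_{n+k}}\cdots T_{\alpha_{n+1}}f_0)(\mathbf a).
$$
When $\theta=0$, $T_a$ maps $A+Bn$ to $A+B+(1-a)Bn$. Hence
$$
\xi^{k,0}=\sum_{j=0}^{k-1}\prod_{\ell=1}^{j}(1-\alpha_{n+\ell})+n\prod_{\ell=1}^k(1-\alpha_{n+\ell}).\tag{5}
$$
This is $\hat\xi^k$ with the $k$ extra proposals placed before those of the chain. It is nonnegative and its gain is (3). For $\theta>0$ the weights can be negative.

**Proposition 1.** *For $1\le k<\infty$ and $0\le\theta<1/2$, $\xi^{k,\theta}$ is a blind safe weight with budget $k$. At the point mass $\mu=\delta_p$,*
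$$
G_{\xi^{k,\theta}}(\delta_p)=\frac kp\Big\{\frac2{1-\theta}+O_\theta(kp)\Big\}\qquad\text{as }kp\to0 .
$$

*Proof.* The word $\mathbf a$ has law $p\prod_{i\le m}(1-a_i)\mu(da_i)$. So, for an independent $\alpha\sim\mu$ and any integrable $\phi$ with $\phi(\varnothing)=0$,
$$
\mathbb E[(1-\alpha)\phi(\mathbf a\alpha)]=\mathbb E[\phi(\mathbf a)].\tag{6}
$$
Define $K\phi(\mathbf aa)=\phi(\mathbf a)/(1-\theta a)$ and $K\phi(\varnothing)=0$. By (6), the squared $L^2$ norm of $K$ is $\mathbb E[(1-\alpha)/(1-\theta\alpha)^2]$. This is less than 1, because $(1-\theta a)^2>1-a$ for $a>0$. If $f\in L^2$, then (4) reads $\eta=K\eta+g$ with $g\in L^2$, and so $\eta\in L^2$.

By (6), $D=T_\alpha f-f$ has mean zero. Let a superscript minus denote deletion of the last letter, with all products containing $\eta$ equal to zero on the empty word. Then (6) also gives
$$
\mathbb E[fD]=\mathbb E[(f^--f)\eta],\qquad\mathbb E[D^2]=\mathbb E[(2-a_m)\eta^2-2\eta\eta^-].
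$$
Since $\eta^-+f-f^-=(1-\theta a_m)\eta$, we obtain
$$
\mathbb E[(T_\alpha f)^2]=\mathbb E[f^2]-(1-2\theta)\,\mathbb E[a_m\eta^2].\tag{7}
$$
Apply this $k$ times, conditioning each time on the extra proposals already used. It follows that $\xi^{k,\theta}$ is a weight with nonnegative gain. It is blind, hence safe by Lemma 2.

Now take $\mu=\delta_p$ and $b=1-p$. Functions of words become sequences indexed by $m$, and we put $\|x\|^2=\sum_{m\ge1}pb^mx_m^2$. With $d_m=f(m)-f(m-1)$, (4) becomes $(1-\theta p)\eta_m=\eta_{m-1}+d_m$. Therefore
$$
\|p\eta\|\le\frac{p\,\|d\|}{1-\theta p-\sqrt b}\le\frac{\|d\|}{1/2-\theta}.\tag{8}
$$
Also $T_pf(m)=f(m+1)-(1-\theta)p\eta_{m+1}$, whose increments are
$$
d'_m=d_{m+1}-(1-\theta)p\,(d_{m+1}+\theta p\eta_{m+1}).
$$
Thus $\|d'-1\|\le b^{-1/2}(\|d-1\|+C_\theta\, p\|d\|)$. Initially $d\equiv1$, so $\|d-1\|=O_\theta(kp)$ during all $k$ steps. By linearity and (8), $p\eta$ stays within $O_\theta(kp)$ of its value for $d\equiv1$.

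For $d\equiv1$, the recursion gives
$$
(1-\theta p)\,\mathbb E[\eta]=b\,\mathbb E[1+\eta],\qquad(1-\theta p)^2\,\mathbb E[\eta^2]=b\,\mathbb E[(1+\eta)^2].
$$
Solving, $(1-2\theta)\|p\eta\|^2=2/(1-\theta)+O_\theta(p)$. By (7), each step gains $(1-2\theta)\|p\eta\|^2/p$, and the result follows. ∎

Signed weights can thus nearly double the gain of (5) at point masses. We do not claim that they dominate (5) for every $\mu$.

## 3. Optimality properties

The two ends of the family in Proposition 1 give the best possible constants in their respective classes.

**Theorem 1.** *Let $\xi$ be a safe weight with finite budget $k\ge0$, and let $\mu$ have mean $p\in(0,1)$.*

(i) *If $\xi$ is nonnegative, then*
$$
\mathbb V_\mu[\xi]\ge\frac{\{1-(k+1)p\}_+^2}{p^2(1-p)}\qquad\text{and}\qquad G_\xi(\mu)\le\frac{2k}p .
$$

(ii) *If $\xi$ is blind and $0<kp\le1/4$, then*
$$
G_\xi(\mu)\le\frac kp\Big\{4+3kp\log\frac{10}{kp}\Big\}.
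$$

(iii) *In all cases, $G_\xi(\mu)\le8k/p$.*

*Consequently, for every sampler and $h$ satisfying (A),*
$$
\sigma^2_\xi(h)\ge\sigma^2(h)-Ck\,\mathbb V_\pi[h],\tag{9}
$$
*with $C=2$ for nonnegative weights and $C=8$ in general. For each $k\geq1$, the constant 2 in (i) and the leading constant 4 in (ii) cannot be lowered.*

The proof mixes into $\mu$ some proposals that are accepted with certainty. These never appear among the rejected pairs, and Lemma 2 restricts the use of the accepted pair. Beyond the holding time, the weight must therefore learn their frequency from the extra proposals. For (ii) and (iii), we average the resulting information inequality against a prior, as in the van Trees method [Gill and Levit (1995)].

*Proof.* *Step 1: contamination.* Put $b=1-p$. For $s\in(0,1]$, the law $\mu_s=s\mu+(1-s)\delta_1$ has mean $p_s=1-bs$. Call a draw *marked* if it comes from the second component. Let $m=n-1$, let $j$ be the number of marked draws among the $k$ extra ones, and let $I$ indicate that the accepted draw is marked. These three variables are independent, with $\mathbb P_s(I=1)=(1-s)/p_s$ and
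$$
\mathbb P_s(m,j)=p_s\,\nu_s(m,j),\qquad\nu_s(m,j)=(bs)^mB_s(j),\qquad B_s(j)=\binom kj(1-s)^js^{k-j}.
$$
Given $(m,j,I)$, the law of the first $n+k$ pairs does not depend on $s$. Neither, therefore, do the functions
$$
D_i(m,j)=\mathbb E[\xi-n\mid m,j,I=i],\qquad i=0,1.
$$
Given $\alpha_n$, the mark $I$ is independent of the pairs. So Lemma 2 yields
$$
\sum_{m,j}\nu_s(m,j)D_i(m,j)=0,\qquad0<s<1.\tag{10}
$$
Let $G_i(s)=\mathbb V_s[n]-\mathbb V_s[n+D_i]=-2\mathbb E_s[mD_i]-\mathbb E_s[D_i^2]$. By safety and Jensen's inequality,
$$
0\le G_\xi(\mu_s)\le\frac{sp}{p_s}G_0(s)+\frac{1-s}{p_s}G_1(s)\quad(s<1),\qquad G_\xi(\mu)\le G_0(1).\tag{11}
$$

Square integrability at some $s_*\in(b,1)$ gives $|D_i(m,j)|=O((bs_*)^{-m/2})$. The series in (10) therefore converges for $|s|<(s_*/b)^{1/2}$, a disc that contains 1, and it may be differentiated term by term. With $\psi_s(m,j)=(bs)^ms\,\partial_sB_s(j)$, we get
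$$
-\mathbb E_s[mD_i]=p_s\sum\psi_sD_i,\qquad G_i(s)=p_s\sum(2\psi_sD_i-\nu_sD_i^2),\tag{12}
$$
for $s<1$, and also for $s=1$ when $i=0$. If $k=0$, then $\psi_s=0$ and $G_\xi(\mu)\le0$, as required. From now on $k\ge1$.

*Step 2: nonnegative weights.* We have $\psi_1(m,0)=kb^m$, $\psi_1(m,1)=-kb^m$, and $\psi_1(m,j)=0$ for $j\ge2$. Moreover $\sum_mb^mD_0(m,0)=0$, and $\xi\ge0$ implies $D_0(m,1)\ge-(m+1)$. By (12),
$$
\operatorname{Cov}_\mu[n,\xi]=\mathbb V_\mu[n]+\mathbb E_1[mD_0]\ge\mathbb V_\mu[n]-k/p .
$$
The Cauchy–Schwarz inequality gives the first bound in (i). Expanding $\mathbb V_\mu[\xi-n]\ge0$ gives the second.

*Step 3: averaging over $s$.* For $s<1$, we have $\psi_s=\nu_s\{k-j/(1-s)\}$. Hence
$$
\sum_j\frac{\psi_s(m,j)^2}{\nu_s(m,j)}=(bs)^m\frac{ks}{1-s},\tag{13}
$$
and (12) gives $G_1(s)\le ks/(1-s)$. Together with (11), and with $D_0=D_1$ in the blind case, this shows that
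$$
G_0(s)\ge-k/p\ \text{ in general},\qquad G_0(s)\ge0\ \text{ if $\xi$ is blind}.\tag{14}
$$

Let $\rho=\sqrt b$ and $0<\omega<1$. For a function of $s$, write $\langle g\rangle=\sum_{\ell\ge0}\omega^\ell g(\rho^\ell)$, and put
$$
H_a=\langle s^a\rangle=(1-\omega\rho^a)^{-1}.
$$
We average (12). The sums converge absolutely, since $|\psi_s|\le C_kb^m$, and $\nu_s\le(b\rho)^m$ for $s\le\rho$. Maximizing over each value $D_0(m,j)$ gives
$$
\langle G_0(s)/p_s\rangle\le\sum_{m,j}\langle\psi_s\rangle^2/\langle\nu_s\rangle .
$$

For $j\ne1$, the ratio $\psi_s^2/\nu_s$ is a polynomial in $s$, and we use its polynomial value at $s=1$. The Cauchy–Schwarz inequality gives $\langle\psi_s\rangle^2/\langle\nu_s\rangle\le\langle\psi_s^2/\nu_s\rangle$.

For $j=1$, we have $\nu_s=kb^ms^{m+k-1}(1-s)$ and $\psi_s=(k-1)\nu_s-kb^ms^{m+k}$. With the polynomial $\chi_s=(k-1)^2\nu_s-2k(k-1)b^ms^{m+k}$,
$$
\frac{\psi_s^2}{\nu_s}=\chi_s+\frac{kb^ms^{m+k+1}}{1-s},\qquad\frac{\langle\psi_s\rangle^2}{\langle\nu_s\rangle}=\langle\chi_s\rangle+\frac{kb^mH_{m+k}^2}{H_{m+k-1}-H_{m+k}} .
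$$
By (13), $\chi_s+\sum_{j\ne1}\psi_s^2/\nu_s=k(bs)^m(s+\dots+s^k)$. Therefore
$$
\langle G_0(s)/p_s\rangle\le k\sum_{m\ge0}b^m\Big\{\frac{H_{m+k}^2}{H_{m+k-1}-H_{m+k}}+\sum_{u=1}^kH_{m+u}\Big\}.
$$
Now use $H_{a-1}-H_a\ge\omega\rho^{a-1}(1-\rho)H_a^2$ and $1-\rho\ge p/2$, and isolate the term $s=1$ on the left:
$$
\frac pkG_\xi(\mu)\le\frac{4\rho^{1-k}}\omega+p^2\sum_{u=1}^k\sum_{m\ge0}b^mH_{m+u}-\frac{p^2}k\sum_{\ell\ge1}\frac{\omega^\ell G_0(\rho^\ell)}{1-\rho^{\ell+2}} .\tag{15}
$$

*Step 4: the constants.* Write $c=kp$, so that $b^{k-1}\ge1-c$.

For (ii), drop the last term of (15) by (14) and let $\omega\uparrow1$. The first term is at most $4(1-c)^{-1/2}\le4+8c/3$. Put $t_a=1-b^a$. Then $H_a\le2/t_a$ and $pb^m=b^{1-u}(t_{m+u}-t_{m+u-1})$, so the second term is at most
$$
2pb^{1-k}\sum_{a\ge1}(a\wedge k)\frac{t_a-t_{a-1}}{t_a}\le2c\,b^{1-k}\Big(1+\log\frac1{t_k}\Big).
$$
Here we used $a(t_a-t_{a-1})\le t_a$ for $a\le k$, and comparison with $\int dt/t$ for $a>k$. Since $b^{k-1}\ge3/4$ and $t_k\ge3c/4$, the total is at most
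$$
4+\tfrac83c\,\{2+\log(4/(3c))\}\le4+3c\log(10/c).
$$

For (iii), if $c\ge1/8$ then $G_\xi(\mu)\le p^{-2}\le8k/p$. Otherwise take $\omega=3/4$. The first term of (15) is at most $\frac{16}3\sqrt{8/7}<5.71$. The second is at most $4c\le0.5$. By (14) and $\rho^2\ge7/8$, the third is at most
$$
\sum_{\ell\ge1}\omega^\ell\frac{1-\rho^2}{1-\rho^{\ell+2}}\le\frac34\cdot\frac7{10}+\frac94\cdot\frac8{15}<1.73 .
$$
The sum is less than 8.

Inequality (9) follows from (2) and Lemma 2, noting that the gain is zero when $p=1$. Sharpness follows from Proposition 1 as $p\to0$, with $\theta=0$ for (i) and with $\theta$ close to $1/2$ for (ii). ∎

Drawing $k$ extra proposals at every accepted value multiplies the number of proposals by $1+k\pi(p)$. By (9), no nonnegative safe weight repays this expense once the integrated autocorrelation time reaches $2k+2/\pi(p)$. For signed weights, the best constant in (9) lies between 4 and 8 (see Section 4), and we have not determined it. Theorem 1 also leaves aside budgets imposed only in expectation.

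For $k=0$, the theorem says that a safe weight gains nothing. One might hope to do better by giving mass to rejected proposals, or by looking across several acceptances. The next result excludes this for fixed rules of finite range.

A *finite sampler* has a finite state space, a positive target, and an irreducible proposal with $q(y|x)>0$ if and only if $q(x|y)>0$. Let $(x_t,y_t,u_t)$ be its states, proposals and uniforms in stationarity, and let $R_t=R(x_t,y_t)$. A *window rule* of length $L$ is a statistic
$$
W_N(h)=\frac1N\sum_{t=1}^N\sum_{j=0}^{L-1}\{w_{j,t}\,h(x_{t+j})+w'_{j,t}\,h(y_{t+j})\}.
$$
Here $w_{j,t}$ and $w'_{j,t}$ are real functions of $(R_{t+i},u_{t+i})_{0\le i<L}$, square integrable in the uniforms, and the functions do not depend on $t$, on $h$ or on the sampler. We require $\mathbb E[W_N(h)]=\pi(h)$ for every finite sampler and every $h$. The estimator $W_N(h)/W_N(1)$ has asymptotic variance $\sigma^2_W(h)=\lim N\,\mathbb V[W_N(\bar h)]$.

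Waste recycling is a window rule. So is the addition of a fixed multiple of the control variate $\{h(y_t)-h(x_t)\}R_t/(1+R_t)$ of Hammer and Tjelmeland (2008).

**Theorem 2.** *If a window rule satisfies $\sigma^2_W(h)\le\sigma^2(h)$ for every finite sampler and every $h$, then equality always holds. More precisely, for every finite sampler and every $h$,*
$$
N\,\mathbb E\Big[\Big\{W_N(\bar h)-\frac1N\sum_{t=1}^N\bar h(x_t)\Big\}^2\Big]\longrightarrow0 .
$$

*Proof.* Let $W'_N$ be the conditional expectation of $W_N$ given all states, proposals and acceptance decisions. It is a window rule, and $\mathbb V[W_N]=\mathbb V[W_N']+\mathbb E[(W_N-W'_N)^2]$. The conclusion for $W'_N$ therefore implies the conclusion for $W_N$. So we may assume that the coefficients depend only on ratios and decisions. Put
$$
S_N(h)=\sum_{t\le N}h(x_t),\qquad C_N(h)=NW_N(h)-S_N(h),\qquad v(h)=\lim N^{-1}\mathbb V[C_N(h)].
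$$
Fix a finite sampler on $\mathcal X$ and a function $h$. We must show that $v(h)=0$.

*An enlarged sampler.* A nonnegative irreducible table $J(x,y)$ with symmetric support defines a finite sampler. Its target is proportional to the row sums, its proposal consists of the normalized rows, and $R(x,y)=J(y,x)/J(x,y)$. Attach to each $x\in\mathcal X$ a path $x=x^0,x^1,\dots,x^{L+1}$. For $0<\varepsilon<1$, set
$$
J(x,y)=(1-\varepsilon)\pi(x)q(y|x)\ \text{ on }\mathcal X^2,\qquad J(x^i,x^{i+1})=J(x^{i+1},x^i)=\varepsilon\pi(x).
$$
The ratios within $\mathcal X$ are unchanged, and those along the paths equal 1.

Let $P_\varepsilon$ be the kernel of this sampler. Extend $h$ by zero, and define $F(x^i)=-ih(x)/\varepsilon$ and $f=(I-P_\varepsilon)F$. Then $f$ is centred, and $f=h$ except at the tips $x^{L+1}$.

In a window that contains a tip, all ratios equal 1 and all proposals are accepted. The coefficients of such a window are constants. They sum to 1, by unbiasedness for a sampler whose ratios all equal 1. Hence $C_N(f-h)$ telescopes, and
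$$
NW_N(f)=S_N(f)+C_N(h)+O(1).\tag{16}
$$

*Orthogonality.* We perturb the table symmetrically, as in the efficiency theory for reversible chains [Greenwood and Wefelmeyer (1999)]:
$$
J^\lambda(x,y)=J(x,y)\,e^{\lambda\{F(x)+F(y)\}}.
$$
The ratios do not depend on $\lambda$. So $C_N(h)$ is the same function of the trajectory for every $\lambda$, and it has mean zero for every $\lambda$.

The perturbed proposal is the old one tilted by $e^{\lambda F(y)}$. At $\lambda=0$, the score of iteration $t$ is
$$
F(y_t)-\mathbb E[F(y_t)\mid x_t]=F(x_{t+1})-P_\varepsilon F(x_t),
$$
because every proposal that changes $F$ is accepted. The score of the whole trajectory, including its initial state, is thus $S_N(f)+O(1)$. Differentiating $\mathbb E_\lambda[C_N(h)]=0$ gives $\mathbb E[C_N(h)S_N(f)]=O(\sqrt N)$. By (16), the enlarged sampler satisfies
$$
\sigma_W^2(f)=\sigma^2(f)+v_\varepsilon(h),
$$
where $v_\varepsilon$ denotes $v$ for this sampler. The hypothesis forces $v_\varepsilon(h)=0$.

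*Removing the paths.* The successive windows of states, proposals and decisions form a finite Markov chain. The summand of $C_N(h)$ is a function of the window that does not depend on $\varepsilon$. The transition matrix extends continuously to $\varepsilon=0$, where the paths become transient, and it has a single recurrent class for every $\varepsilon\in[0,1)$. Its stationary law and fundamental matrix are therefore continuous in $\varepsilon$, and so is $v_\varepsilon(h)$. Hence $v(h)=v_0(h)=0$. ∎

We return to the recycled weight. Theorem 1 of Douc and Robert (2011) gives the variance (2) without its covariance term. That formula is right when the weight is independent of $z'$ given $z$, as it is for (5). It needs a correction when the chain's own proposals occupy the first $k$ positions. The zero medians for additional iterations in their Table 2 suggest this second implementation.

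**Theorem 3.** *Under (A), for $1\le k\le\infty$,*
$$
\sigma^2_{\hat\xi^k}(h)-\sigma^2(h)=\mathbb E\Big[\gamma_k(X)\,\alpha(1-\alpha)\,\bar h(X)\big\{\bar h(X)+2F(Y)-2F(X)\big\}\Big],\tag{17}
$$
*where $X\sim\pi$, $Y\sim q(\cdot|X)$ and $\alpha=\alpha(X,Y)$. Moreover,*
$$
\sigma^2_{\hat\xi^k}(h)\le\tfrac43\,\sigma^2(h).
$$
*For every $k$, the constant $4/3$ cannot be lowered, even for samplers with three states.*

*Proof.* Fix $z$, and let $e(y)=F(y)-\tilde QF(z)=F(y)-F(z)+\bar h(z)/p$. For finite $k$, we have $\hat\xi^k=1+(1-\alpha_1)\xi'$, where $\xi'$ is $\hat\xi^{k-1}$ computed from the pairs with $j\ge2$, and $\hat\xi^0=n$. Let $\Gamma_k=\mathbb E[\hat\xi^ke(z')\mid z]$, so that $\Gamma_0=0$. Splitting on the acceptance of the first proposal,
$$
\Gamma_k=p^{-1}\mathbb E[\alpha_1(1-\alpha_1)e(y_1)]+(1-2p+r)\,\Gamma_{k-1}.
$$
It follows that
$$
\Gamma_k=\frac{\gamma_k}p\,\mathbb E[\alpha_1(1-\alpha_1)e(y_1)]=\gamma_k\operatorname{Cov}[1-\alpha_n,F(z')].
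$$
This extends to $k=\infty$, since $\hat\xi^k\to\hat\xi^\infty$ in $L^2$. Inserting it and (3) into (2) gives (17).

We prove the inequality separately at each $z$ in (1). If $p=1$, both weights equal 1. Otherwise put
$$
b=1-p,\quad g=\bar h(z)/p,\quad\kappa=\mathbb E[1-\alpha_n]=\frac{p-r}p,\quad v=\mathbb V[\alpha_n],\quad w^2=\mathbb V[F(z')].
$$
For $\xi=n$, the conditional variance in (1) is $bg^2+w^2$. Passing to $\hat\xi^k$ adds
$$
p\gamma_k\big\{-(2-p)\kappa g^2+2g\operatorname{Cov}[1-\alpha_n,F(z')]\big\}.\tag{18}
$$
Since $p\le p\gamma_k\le p/(2p-r)\le1$, it is enough to show that
$$
2|g|w\sqrt v\le(\kappa+b/3)g^2+w^2/3 .
$$
This holds as soon as $9v\le3\kappa+b$. By the Cauchy–Schwarz inequality,
$$
(p\kappa)^2=\{\mathbb E[\alpha_1(1-\alpha_1)]\}^2\le b\,\mathbb E[\alpha_1^2(1-\alpha_1)]=bp\,\mathbb E[\alpha_n(1-\alpha_n)].
$$
Hence $v=\kappa-\kappa^2-\mathbb E[\alpha_n(1-\alpha_n)]\le\kappa-\kappa^2/b$, and
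$$
9v\le3\kappa+b-(b-3\kappa)^2/b\le 3\kappa+b .
$$

For sharpness, take the states $\{0,1,2\}$ with $\pi\propto(1,1-\varepsilon,\varepsilon/3)$. State 0 proposes 1 or 2 with probabilities $1-\varepsilon$ and $\varepsilon$, and both other states propose 0. All acceptance probabilities equal 1, except $\alpha(0,2)=1/3$. Let $F=(0,1,-1)$ and $h=(I-P)F$. Only $z=0$ contributes to (1). There, as $\varepsilon\to0$, we have $g\to-1$, $p\gamma_k\to1$ and
$$
b=\frac{2\varepsilon}3,\qquad\kappa\sim\frac{2\varepsilon}9,\qquad w^2\sim\frac{4\varepsilon}3,\qquad\operatorname{Cov}[1-\alpha_n,F(z')]\sim-\frac{4\varepsilon}9 .
$$
So $bg^2+w^2\sim2\varepsilon$, while (18) is asymptotic to $2\varepsilon/3$. The ratio of the variances tends to $4/3$. ∎

## 4. Illustrations

The first example turns the gains of Proposition 1 into reductions of asymptotic variance. On $\{-1,0,1\}$, let $\pi\propto(1,2p,1)$ with $0<p<1$. The states $\pm1$ propose 0, and 0 proposes $\pm1$ with equal probabilities. Then $\mu_{\pm1}=\delta_p$. For $h(x)=x$, (2) gives
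$$
\frac{\sigma^2(h)-\sigma^2_{\xi^{k,\theta}}(h)}{\mathbb V_\pi[h]}=p\,G_{\xi^{k,\theta}}(\delta_p)\longrightarrow\frac{2k}{1-\theta}\qquad(p\to0).
$$
So $C=2$ is the best constant in (9) for nonnegative weights, and signed weights require $C\ge4$.

The second example is the geometric target of Douc and Robert, $\pi(x)=\beta(1-\beta)^x$ on the nonnegative integers. The proposals are $x+1$ and $\max(x-1,0)$, with probability $1/2$ each. Only upward moves can be rejected, and $\gamma_k$ does not depend on $x$. For $h$ of polynomial growth, the Poisson equation is solved by
$$
d(x):=F(x+1)-F(x)=\frac2\beta\,\mathbb E[\bar h(x+1+X)],\qquad X\sim\pi .
$$
Indeed, this formula gives $d(-1)=0$, and $d(x-1)-(1-\beta)d(x)=2\bar h(x)$ by the lack of memory of $X$. Then (17) becomes
$$
\sigma^2_{\hat\xi^k}(h)-\sigma^2(h)=\tfrac12\gamma_k\,\beta(1-\beta)\big\{\mathbb V_\pi[h]+2\operatorname{Cov}_\pi[h,d]\big\}.
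$$
If $h$ is monotone, then $d$ is monotone in the same direction, and the covariance is nonnegative. *The recycled estimator is therefore strictly worse than the plain average for every $\beta\in(0,1)$, every $k\geq1$ and every nonconstant monotone $h$ of polynomial growth.* For $\beta=1/2$, $h(x)=x$ and $k=\infty$, the values are as follows.

| Weights | Asymptotic variance |
|---|---|
| Holding times | $46$ |
| $\hat\xi^\infty$ from independent proposals | $46-10/21\approx45.5$ |
| $\hat\xi^\infty$ recycled | $46+18/7\approx48.6$ |

The last example is their Gaussian random walk, with $X\sim\pi=\mathcal N(0,1)$, $Y=X+\tau Z$, $Z\sim\mathcal N(0,1)$ and $h(x)=x$. We show that, for $1\le k\le\infty$,
$$
\sigma^2_{\hat\xi^k}(h)-\sigma^2(h)\longrightarrow2\qquad(\tau\to0).
$$
We have $0\le(1-\alpha)/\tau\le|XZ|+\tau Z^2/2$ and $(1-\alpha)/\tau\to(XZ)_+$. For $\tau\le1$,
$$
p(x)\ge\mathbb E[e^{-\tau^2Z^2/2};\,xZ\le0]\ge1/3 .
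$$
Since $1\le\gamma_k\le1/p$, the factor $\gamma_k$ is bounded and tends to 1 pointwise. For $F_0(x)=2x/\tau^2$, dominated convergence gives
$$
(I-P)F_0(x)=2\,\mathbb E[Z(1-\alpha)/\tau\mid X=x]\longrightarrow x\quad\text{in }L^2(\pi).
$$
By Theorem 1 of Andrieu et al. (2024), the spectral gap of $P$ is at least $c\,\tau^2e^{-2\tau^2}$ for an absolute constant $c>0$. Hence $F$ exists, and $F_1=F-F_0$ satisfies
$$
\mathbb E[\alpha\{F_1(Y)-F_1(X)\}^2]\le\frac{2\|(I-P)F_1\|^2_{L^2(\pi)}}{c\,\tau^2e^{-2\tau^2}}=o(\tau^{-2}).
$$
By the Cauchy–Schwarz inequality, $F_1$ contributes $O(\tau)\,o(\tau^{-1})=o(1)$ to (17). The term in $\bar h^2$ is $O(\tau)$, and the contribution of $F_0$ tends to $4\,\mathbb E[(XZ)_+^2]=2$. This proves the claim.

In the last two examples each term $\hat\xi_i^kh(z_i)$ is less variable than $n_ih(z_i)$, so a comparison of termwise variances cannot reveal the loss. For finite $k$, the reordered weight (5) removes it, using exactly $k$ extra proposals per accepted value.
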